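# Matrix product states are easier to learn than to certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix product states (MPS) have short descriptions, so one expects to characterize them without entangling operations. We show that this expectation is right for tomography and wrong for fidelity estimation. (i) For each fixed bond dimension, every MPS on $n$ qubits can be learned to infidelity $\epsilon$ in time polynomial in $n$ and $1/\epsilon$, by measuring one qubit at a time with classical feed-forward. No injectivity, gap, translation invariance or lower bound on the Schmidt coefficients is assumed. The same holds for unitaries with an MPS Choi state, using product inputs and no ancillas. (ii) For an explicit MPS of bond dimension 4, estimating the fidelity of an arbitrary laboratory state takes $n^{\Omega(\log 1/\epsilon)}$ copies under any separable measurements. Without feed-forward, both tasks need exponentially many copies. This settles two questions left open by da Silva, Landon-Cardinal and Poulin.

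---

An experiment that prepares a many-qubit state can usually measure single qubits more reliably than it can entangle them. A characterization method that uses entangling gates therefore depends on the components it is meant to test. Standard tomography avoids such gates, but its cost is exponential in the number of qubits $n$.

Da Silva, Landon-Cardinal and Poulin [1] studied two narrower goals. *Learning* means identifying a state that is promised to belong to a small family. *Certification* means estimating the fidelity $\langle\psi|\varrho|\psi\rangle$ of an arbitrary laboratory state $\varrho$ with a known target $\psi$ (see also [2]). They list the learning of MPS as efficient, citing [3]. They leave open the number of measurements needed to certify an MPS, or a process with an MPS Choi state.

The learning entry is less settled than it appears. One of the two schemes in [3] applies entangling unitaries, as do later provable algorithms [4]. The other reconstructs the state from marginals on short windows. It requires those marginals to determine the state, and its efficient post-processing has no convergence proof. Local state discrimination was suggested in [5] for exceptions such as the GHZ state, and sparse states have recently been treated [6]. To our knowledge, polynomial-time learning of general MPS from single-qubit measurements has remained open even at fixed bond dimension (see [7, 8]).

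For certification, Gupta, He and O'Donnell [9], following [10], showed that $O(n/\epsilon)$ copies and adaptive single-qubit measurements distinguish fidelity at least $1-\epsilon/2n$ from fidelity at most $1-\epsilon$, for every pure target. This test does not estimate the fidelity. More tolerant tests, and their limits without feed-forward, are known for Haar-typical targets [11]. The exponential lower bounds of [9, 12] also restrict feed-forward.

Our results are summarized in Table I. With feed-forward, learning is polynomial for every MPS of fixed bond dimension, whereas certification is not.

| Task | No feed-forward | With feed-forward |
|---|---|---|
| Learning an MPS | $2^{\Omega(n)}$ copies | $\mathrm{poly}(n,1/\epsilon)$ time and copies |
| Learning a unitary with MPS Choi state | $2^{\Omega(n)}$ uses | $\mathrm{poly}(n,1/\epsilon)$ time and uses |
| Certifying an MPS | $2^{\Omega(n)}$ copies | $n^{\Omega(\log 1/\epsilon)}$ copies |
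| Certifying a unitary with MPS Choi state | $2^{\Omega(n)}$ uses | open |

*Table I. Worst-case costs at fixed bond dimension, with single-qubit preparations and measurements. Entries with $\Omega$ are lower bounds. The exponential ones hold at constant accuracy, and the other holds for $2^{-\sqrt n}\le\epsilon<1/10$.*

An MPS of bond dimension $\chi$ is a pure state of a qubit chain with Schmidt rank at most $\chi$ at every cut. In an *adaptive measurement*, each qubit is measured at most once, projectively. The next qubit and its basis may depend on earlier outcomes and on coin flips. Running times count exact arithmetic and linear-algebra operations on matrices of polynomial size.

We first describe the lower bounds, then the two parts of the learning algorithm, then processes. The appendices contain the formal statements and complete proofs.

*Limits of certification*—Consider the state of $n=2m+1$ qubits

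$$
|\psi\rangle=\frac{|0\rangle|a\rangle^{\otimes m}+|1\rangle|b\rangle^{\otimes m}}{\sqrt2},\qquad
|a\rangle=\frac{2|00\rangle+|11\rangle}{\sqrt5},\quad
|b\rangle=\frac{|00\rangle+2|11\rangle}{\sqrt5}. \tag{1}
$$

Its bond dimension is at most 4. To observe coherence between the branches, a measurement must avoid revealing which branch is present. This confines nearly all measurement axes to the vicinity of the equator, where $\sigma_z\otimes\sigma_z$ is invisible. Yet that operator contributes to the fidelity.

Inserting it on $t$ random pairs, much as in lower bounds for population recovery [13], changes the fidelity by $5^{-t}$ but the measurement statistics by only $O_t(n^{-t})$ (Theorem 1). Hence no bound of the form $f(\epsilon)\,n^k$ can hold, whatever $f$ and $k$.

*Reading a known subspace*—Suppose we know a small subspace that contains the state of an interval. Tomography inside it is not automatically efficient, because local measurements can be exponentially insensitive to general operators [14].

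Theorem 3 shows that the loss is only polynomial for the subspaces we need, which are spanned by MPS broken at up to four places. Among a bounded number of blocks, some block can be measured at bounded loss. This removes a constant fraction of the qubits, so $O(\log n)$ stages suffice. The bases equalize the statistics of two states, as in [9, 15]. The search for a block resembles the conditioning arguments of [16].

*Learning without accumulating errors*—The natural algorithm adds a qubit to the known subspace, performs tomography, and truncates. It meets two obstacles.

1. Each step amplifies the previous error, which would force exponentially high precision.
2. Small Schmidt coefficients cannot be resolved, and their neglect can mask larger ones further along the chain.

For the first, we enlarge the subspace to allow two defects anywhere in the part already learned. This is a relative of the double tangent space of [17]. At cuts whose Schmidt spectrum has a gap, it turns an error $\ell$ into one of order $\ell^3$, which outweighs the amplification.

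For the second, each cut has a gap at one of $\chi$ prescribed scales. We make one round of sweeps per scale, from finest to coarsest. The algorithm never needs to know which scale belongs to which cut.

The total cost is $(n/\epsilon)^{2^{O(\chi)}}$ (Theorem 4). The output can be checked without any promise on the laboratory state: learn to accuracy $\epsilon/2n$ and then run the test of [9].

*Processes*—Let the Choi state of a unitary be an MPS, with each reference qubit placed beside its output qubit. Theorem 4 allows all reference qubits to be measured first. Their outcomes are uniformly random, and each leaves its partner in the complex-conjugate state. As in [1], we may therefore draw these outcomes with coins and prepare the corresponding product input. An unmeasured reference corresponds to a random computational-basis input. The Choi state is thus learned in polynomial time without ancillas or access to the inverse.

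*Open problems*—The exponent in Theorem 4 is far too large for practical use, and we have not optimized it. Theorem 1 leaves open whether $n^{O(\log1/\epsilon)}$ copies certify every MPS of fixed bond dimension. We also do not settle adaptive certification of unitaries.

## Appendix A: Lower bounds

We write $\mathcal H_J$ for the Hilbert space of the qubits in $J$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. For a product vector $x$ on some of the qubits, $Y_x=\langle x|Y|x\rangle$ is an operator on the others, or a number if none remain.

A measurement is *separable* if each effect is a nonnegative combination of projectors onto fully product vectors. This includes all adaptive measurements and all LOCC measurements among the qubits.

We use the standard hybrid bound. If every allowed measurement distinguishes two states with total variation distance at most $\eta$, then $N$ successive measurements, chosen adaptively, achieve at most $N\eta$. Identifying the state with probability $2/3$ therefore needs $N\ge1/(3\eta)$.

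**Theorem 1.** *Let $\psi$ be the state (1), let $1\le t\le m$, and let $\epsilon<5^{-t}/2$. Suppose a protocol applies separable measurements to one copy at a time and, for every $\varrho$, estimates $\langle\psi|\varrho|\psi\rangle$ within $\epsilon$ with probability at least $2/3$. Then the number of copies is at least*

$$
\frac1{3\cdot6^t}\binom mt\ \ge\ \frac13\Big(\frac m{6t}\Big)^t .
$$

*Proof.* Let $x$ be a unit product vector of one pair, with Bloch $z$-components $z_1,z_2$. Put $P=|\langle x|a\rangle|^2$ and $Q=|\langle x|b\rangle|^2$. Direct calculation and Cauchy–Schwarz give

$$
P-Q=\tfrac3{10}(z_1+z_2),\qquad P+Q\le\big(|\langle00|x\rangle|+|\langle11|x\rangle|\big)^2\le1 .
$$

Thus $(\sqrt P+\sqrt Q)^2\le2$, and

$$
\frac{P+Q}2-\sqrt{PQ}\ \ge\ \frac{(P-Q)^2}4=\frac9{400}(z_1+z_2)^2\ \ge\ \frac{|z_1z_2|+z_1z_2}{24}.
$$

Set $C=|a\rangle\langle b|$, $D=\sigma_z\otimes\sigma_z/4$, and $\Omega=(|a\rangle\langle a|+|b\rangle\langle b|)/2-D/6$. We have shown that

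$$
|C_x|+\tfrac16|D_x|\le\Omega_x,\qquad\operatorname{tr}\Omega=1. \tag{2}
$$

Let $\Gamma$ be the average of the $\binom mt$ tensor products having $D$ on $t$ pairs and $C$ on the rest. Multiply (2) over all pairs and keep only the terms with $t$ factors of $D$. For every product vector $x$, this gives

$$
|\Gamma_x|\le\eta\,(\Omega^{\otimes m})_x,\qquad\eta=6^t\Big/\binom mt . \tag{3}
$$

Since $D$ is an average of four operators $\pm|y\rangle\langle y|$, we can write $\Gamma=\sum_kp_k|u_k\rangle\langle v_k|$ with unit vectors and probabilities $p_k$. Let $\varrho_\pm$ be the mixture of the states $(|0\rangle|u_k\rangle\pm|1\rangle|v_k\rangle)/\sqrt2$ with these probabilities. Then

$$
\varrho_+-\varrho_-=|0\rangle\langle1|\otimes\Gamma+|1\rangle\langle0|\otimes\Gamma^\dagger .
$$

The two fidelities differ by $\langle a|D|b\rangle^t=5^{-t}$, so the protocol identifies the sign.

On a unit product vector $x_0\otimes x$, the expectation of $\varrho_+-\varrho_-$ has modulus at most $|\Gamma_x|$. Refine a separable measurement into weighted product projectors and sum (3) over them. The total variation distance is at most $\frac\eta2\operatorname{tr}(1\otimes\Omega^{\otimes m})=\eta$. The hybrid bound completes the proof. ∎

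**Proposition 2.** *Suppose each copy is measured by a tensor product of single-qubit POVMs, which may depend on earlier copies. There are two orthogonal MPS of bond dimension at most 3 that take $2^{\Omega(n)}$ copies to distinguish. With product inputs, the same holds for two unitaries whose Choi states are orthogonal MPS of bounded bond dimension.*

Learning, or estimating the fidelity with one member of the pair, would distinguish the pair. This gives the exponential entries of Table I.

*Proof.* Refine the POVMs to rank one. Each is then a probability measure of mean zero on the Bloch sphere. These measures form a compact set, and the Bhattacharyya overlap of the outcome distributions of two fixed states depends continuously on them.

Take $|000\rangle$ and $|w\rangle=(|001\rangle+|010\rangle+|100\rangle)/\sqrt3$. Equal one-qubit statistics force all Bloch vectors $\mathbf n_i$ in the supports to be equatorial. Equal two-qubit statistics then force $\mathbf n_i\cdot\mathbf n_j=0$ for all $i\ne j$, since the correlation in $w$ is $\frac23\mathbf n_i\cdot\mathbf n_j$. Three such unit vectors do not exist in a plane. So the overlap is at most some $\beta<1$. The states

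$$
\big(|0\rangle|000\rangle^{\otimes m}\pm|1\rangle|w\rangle^{\otimes m}\big)/\sqrt2
$$

then have outcome distributions within $\beta^m$ of each other.

For processes, choose a five-qubit unitary $u$ whose statistics differ from those of the identity for every product input and product basis. Such a $u$ exists by a dimension count. For a fixed input and basis, equal statistics confine the output vector to a torus of dimension at most 32 in the 63-sphere. This has codimension at least 31, whereas the inputs and bases have only 20 real parameters.

Equal statistics for a product POVM would imply equal statistics for the product basis through any point of its support. So compactness again gives an overlap bound $\beta<1$. The unitaries $|0\rangle\langle0|\otimes1\pm|1\rangle\langle1|\otimes u^{\otimes m}$ have orthogonal Choi states of bounded bond dimension, and one use distinguishes them by at most $\beta^m$. ∎

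## Appendix B: Reading a known subspace

### Measuring one block

An adaptive measurement of a set $G$ of qubits defines an orthonormal basis of product vectors $x$. Write $E_x=|x\rangle\langle x|\otimes1$.

Any two density operators have equal statistics in some such basis. It suffices to measure each qubit along an axis perpendicular to the difference of its two conditional Bloch vectors [9, 15]. Call a basis *balanced* for an operator $Y\ne0$ if it gives equal statistics to $\sqrt{YY^\dagger}/\|Y\|_1$ and $\sqrt{Y^\dagger Y}/\|Y\|_1$.

**Lemma 1.** *In a balanced basis,*

$$
\sum_x\big(\|E_xY\|_1^2+\|YE_x\|_1^2\big)\le\|Y\|_1^2+\|Y\|_1\sum_x\|Y_x\|_1 .
$$

*Proof.* Normalize $\|Y\|_1=1$. The singular value decomposition gives $Y=AB^\dagger$, where $A^\dagger A=B^\dagger B=\Lambda$ is a density matrix. Balance means that $A^\dagger E_xA=p_x\gamma_x$ and $B^\dagger E_xB=p_x\gamma'_x$, with density matrices $\gamma_x,\gamma'_x$ and the same probabilities $p_x$.

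Let $f(\gamma,\gamma')=\|\sqrt\gamma\sqrt{\gamma'}\|_1$. Polar decomposition gives

$$
\|E_xY\|_1^2=p_xf(\gamma_x,\Lambda)^2,\quad
\|YE_x\|_1^2=p_xf(\gamma'_x,\Lambda)^2,\quad
\|Y_x\|_1=p_xf(\gamma_x,\gamma'_x).
$$

Now apply $f(\gamma,\Lambda)^2+f(\gamma',\Lambda)^2\le1+f(\gamma,\gamma')$ [18] and sum over $x$. That inequality follows from Uhlmann's theorem, because the sum of the projectors onto two purifications $g,g'$ has norm $1+|\langle g|g'\rangle|$. ∎

For $r\ge2$, put $q=\lceil\log_2r\rceil+1$ and $c_r=1/(q^2r^5)$.

**Lemma 2.** *Let $Y$ have rank at most $r$. Let $U_1,\dots,U_q$ be disjoint sets of qubits, and suppose $Y=P_jYP_j$ for a projector $P_j$ of rank at most $r$ on each $U_j$. Given subsets $G_j\subseteq U_j$, one can sample an index $j$ and an adaptive basis of $G_j$ such that*

$$
\mathbb E\sum_x\|Y_x\|_2\ge c_r\|Y\|_2 .
$$

*Proof.* Normalize $\|Y\|_2=1$ and run the following process classically, starting from $Y^{(1)}=Y$. At step $j$, take a basis of $G_j$ balanced for $Y^{(j)}$. Choose one of the operators $E_xY^{(j)}$ or $Y^{(j)}E_x$, with probability half its squared Hilbert–Schmidt norm. Normalize it in that norm to obtain $Y^{(j+1)}$. The output is the basis of step $j$, for a uniformly random $j\le q$.

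Ranks never increase, so $\Phi_j=\mathbb E\|Y^{(j)}\|_1^2$ lies in $[1,r]$. In the basis of step $j$, put

$$
N'_j=\sum_x\|Y^{(j)}_x\|_2,\qquad N_j=\sum_x\|Y_x\|_2 .
$$

Lemma 1 gives $\Phi_{j+1}\le\frac12\Phi_j+\frac r2\mathbb EN'_j$. Since $\Phi_{q+1}\ge1$ and $r2^{-q}\le\frac12$, it follows that $\sum_j\mathbb EN'_j\ge1/r$.

To compare $N'_j$ with $N_j$, take the operator Schmidt decomposition $Y=\sum_as_aM_a\otimes L_a$ between $U_j$ and the rest. It has at most $r^2$ terms. Earlier steps act outside $U_j$, so $Y^{(j)}=\sum_aM_a\otimes L'_a$.

Each step preserves the mean of $\|L'_a\|_2^2$, because $\sum_x\|E_xL\|_2^2=\sum_x\|LE_x\|_2^2=\|L\|_2^2$. Hence $T_j=\sum_a\|L'_a\|_2^2/s_a^2$ has mean at most $r^2$. Cauchy–Schwarz gives

$$
\|Y^{(j)}_x\|_2\le\sum_a\|(M_a)_x\|_2\|L'_a\|_2\le\sqrt{T_j}\,\|Y_x\|_2 .
$$

Finally, $N_j\le\|Y\|_1\le\sqrt r$. Averaging over $j$ as well, we obtain

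$$
\frac1{qr}\le\mathbb E\big[\sqrt{T_j}\,N_j\big]\le\big(r^2\sqrt r\;\mathbb EN_j\big)^{1/2},
$$

so $\mathbb EN_j\ge c_r$. ∎

### Measuring the whole chain

A *pattern of width $r$* on an interval $I$ assigns to each subinterval $J$ a subspace $S_J\subseteq\mathcal H_J$ of dimension at most $r$, such that

$$
S_J\subseteq S_U\otimes\mathcal H_{J\setminus U}\qquad\text{for every subinterval }U\subseteq J.
$$

Let $W(S)$ be the span of the spaces $S_{J_1}\otimes\dots\otimes S_{J_k}$, over all partitions of $I$ into $k\le5$ intervals. Its dimension is at most $n^4r^5$.

Patterns are specified by basis vectors that are MPS of polynomial bond dimension. All operators below have polynomial rank and are built from such vectors. Their partial traces, spectral decompositions and measurement simulations therefore take polynomial time, by MPS contraction and Gram matrices.

**Theorem 3.** *There is $\kappa=n^{-\mathrm{poly}(r)}$ with the following property. For any pattern of width $r$ on at most $n$ qubits, $n\ge2$, and any given Hermitian $\Delta$ supported on $W(S)$, there is a randomized adaptive measurement with*

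$$
\mathbb E\sum_x|\langle x|\Delta|x\rangle|\ge\kappa\|\Delta\|_1 .
$$

*Each run takes polynomial time. Any designated set of qubits can be measured before the others.*

*Proof.* We measure the designated qubits in stages. Let $y$ be the outcome so far, and let $m$ be the number of designated qubits remaining. If $\Delta_y=0$, finish arbitrarily.

For an interval $U$, contract $S_U$ with the outcomes lying in $U$, and let $P_U$ project onto the result. Its rank is at most $r$. Given five disjoint intervals and a partition into at most five pieces, one of the intervals lies inside a piece. Thus the product of the five projectors $1-P_U$ annihilates the contraction of $W(S)$ with $y$.

Projectors on disjoint intervals commute. For any disjoint family of intervals, we conclude that

$$
\sum_U\operatorname{tr}\big[(1-P_U)|\Delta_y|\big]\le4\|\Delta_y\|_1 . \tag{4}
$$

Put $p=\lceil(16r^2/c_r)^2\rceil$ and suppose $m\ge pq$. Divide the chain into $p$ intervals, each made of $q$ subintervals that contain at least $\lfloor m/pq\rfloor$ remaining designated qubits. By (4), one of the $p$ intervals, $U$, contributes at most $4\|\Delta_y\|_1/p$. For $\Delta'=P_U\Delta_yP_U$, Cauchy–Schwarz gives

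$$
\|\Delta_y-\Delta'\|_1\le2\|(1-P_U)\Delta_y\|_1\le\frac4{\sqrt p}\|\Delta_y\|_1\le\frac{c_r}{4r^2}\|\Delta_y\|_1 . \tag{5}
$$

Write $\Delta'=\sum_{a,b}|a\rangle\langle b|\otimes\Delta^{ab}$ in an orthonormal basis of the range of $P_U$. Some block has $\|\Delta^{ab}\|_1\ge\|\Delta_y\|_1/(2r^2)$. Choose a contraction $R$ outside $U$ with $\operatorname{tr}R\Delta^{ab}=\|\Delta^{ab}\|_1$, and set

$$
Y=\operatorname{tr}_{U^c}\big[(1\otimes R)\Delta'\big].
$$

Then $\|Y\|_2\ge\|\Delta_y\|_1/(2r^2)$ and $Y=P_UYP_U$. By the nesting property of a pattern, Lemma 2 applies to the $q$ subintervals of $U$, with $G_j$ their remaining designated qubits.

Perform the measurement it supplies. Since $\|\Delta'_x\|_1\ge\|Y_x\|_1\ge\|Y_x\|_2$, and measurement does not increase the error in (5),

$$
\mathbb E\sum_x\|\Delta_{yx}\|_1\ge c_r\|Y\|_2-\|\Delta_y-\Delta'\|_1\ge\frac{c_r}{4r^2}\|\Delta_y\|_1 .
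$$

A stage removes at least a fraction $1/(2pq)$ of the remaining designated qubits. After at most $2pq\ln n$ stages, fewer than $pq$ remain.

Measure each of these in a random Pauli basis. This loses at most a factor of 4 per qubit. Indeed, for $\Delta_y=\sum_{\mu=0}^3\sigma_\mu\otimes A_\mu$, the basis $\mu$ retains at least

$$
2\max(\|A_0\|_1,\|A_\mu\|_1)\ge\tfrac12\|A_0\|_1+\tfrac32\|A_\mu\|_1 .
$$

The average over $\mu=1,2,3$ is at least $\frac12\sum_{\mu=0}^3\|A_\mu\|_1\ge\frac14\|\Delta_y\|_1$.

Now repeat with all other qubits designated. Altogether, we may take $\kappa=\big[(c_r/4r^2)^{2pq\ln n}\,4^{-pq}\big]^2$. ∎

## Appendix C: The learning algorithm

**Theorem 4.** *Let $n,\chi\ge2$ and $0<\epsilon,\delta<1/2$. There is an algorithm using only adaptive single-qubit measurements that, given copies of any $n$-qubit MPS $\psi$ of bond dimension at most $\chi$, outputs an MPS $\phi$ of bond dimension at most $\chi$ with*

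$$
|\langle\phi|\psi\rangle|^2\ge1-\epsilon
$$

*with probability at least $1-\delta$. Its time and number of copies are $(n/\epsilon)^{2^{O(\chi)}}\log(1/\delta)$. Any fixed set of qubits can be measured before the others. The guarantee persists for laboratory states within a trace distance $(\epsilon/n)^{2^{O(\chi)}}$ of $\psi$.*

Let $\rho_I$ be the marginal of $\psi$ on an interval $I$. Its rank is at most $\chi^2$. The *leakage* of a subspace $V\subseteq\mathcal H_I$ with projector $P_V$ is

$$
\ell(V)=\|(1-P_V)\psi\| .
$$

For a subinterval $J\subseteq I$, let $V|_J$ be the smallest subspace of $\mathcal H_J$ with $V\subseteq V|_J\otimes\mathcal H_{I\setminus J}$. The spaces $V|_J$ form a pattern, and sums of patterns are patterns. Also, $\ell(V|_J)\le\ell(V)$ and $\ell(V\otimes V')\le\ell(V)+\ell(V')$.

### Tomography and truncation

**Lemma 3.** *There is $K=n^{\mathrm{poly}(r)}\ge1$ with the following property. Given a pattern of width $r$ on $I$ and $0<\theta<1$, one can produce a positive operator $\sigma$ and a subspace $V\subseteq\mathcal H_I$, with $\dim V|_J\le\chi^4$ for every subinterval $J$. With probability at least $1-\delta$,*

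$$
\|\sigma-\rho_I\|_1\le Ke,\qquad\ell(V)^2\le Ke,\qquad\text{where }e=\ell(W(S))+\theta .
$$

*The time and number of copies are $\mathrm{poly}(K/\theta)\log(1/\delta)$.*

*Proof.* Write $W=W(S)$ and $w=\dim W$. Regard the Hermitian operators on $W$ as a Euclidean space of dimension $w^2$.

*Choosing the observables.* For $\Delta$ in this space, run the measurement of Theorem 3 and output the sign of $\langle x|\Delta|x\rangle$. The mean of this output defines an observable $O$ with $\|O\|\le1$ and $\operatorname{tr}O\Delta\ge\kappa\|\Delta\|_2$. By simulating the measurement classically on known vectors of $W$, we obtain an estimate $o$ with

$$
\|o-P_WOP_W\|_2\le\min(\kappa/2,\theta).
$$

We build a list of such pairs $(O_i,o_i)$, starting from the empty list. Let $F=\sum_io_io_i^{\mathsf T}$. While $F$ has a unit eigenvector $\Delta$ with eigenvalue below $\kappa^2/8$, append the pair for that $\Delta$. With $F'=F+\kappa^2/8$, the new vector satisfies

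$$
o^{\mathsf T}F'^{-1}o\ge\frac{\langle o,\Delta\rangle^2}{\Delta^{\mathsf T}F'\Delta}\ge1 .
$$

So $\det F'$ at least doubles, as in the construction of barycentric spanners [19]. Since $\|o\|_2^2\le4w$, a list of length $k$ obeys $2^k\le(1+32kw/\kappa^2)^{w^2}$. The loop therefore ends with $k=O(w^2\log(w/\kappa))$ and $F\ge\kappa^2/8$.

*Estimating the state.* Measure each $\operatorname{tr}O_i\rho_I$ to within $\theta$. Hoeffding's inequality and a union bound cover these estimates and the simulations above.

Let $\rho'=P_W\rho_IP_W$. Since $\|\rho'-\rho_I\|_1\le2\ell(W)$, each measured value is within $2e$ of $\langle o_i,\rho'\rangle$. The least-squares solution $Y$ thus has $\|Y-\rho'\|_2\le2\sqrt{8k}\,e/\kappa$. Let $\sigma$ be its positive part. Then

$$
e':=\|\sigma-\rho_I\|_1\le2\|Y-\rho_I\|_1\le4\big(\sqrt{8kw}/\kappa+1\big)e .
$$

*Truncating.* Write $I=[a,b]$ and start from $V_{a-1}=\mathbb C$. For $c=a,\dots,b$, compress the marginal of $\sigma$ on $[a,c]$ to $V_{c-1}\otimes\mathbb C^2$. Let $V_c$ be spanned by its leading $\chi^2$ eigenvectors, or by all of them if there are fewer.

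The same compression of $\rho_{[a,c]}$ has rank at most $\chi^2$ and lies within $e'$ in trace norm. By the Eckart–Young–Mirsky theorem, the discarded eigenvalues sum to at most $e'$. For $V=V_b$, telescoping gives $\operatorname{tr}(1-P_V)\sigma\le ne'$, and hence

$$
\ell(V)^2\le(n+1)e' . \tag{6}
$$

Finally, $V|_{[c+1,c']}$ lies in the span of the contractions of vectors of $V_{c'}$ with vectors of $V_c$. Its dimension is at most $\chi^4$. ∎

### Repairing earlier errors

Call a cut *$(s',s)$-gapped* if $\psi$ has no Schmidt coefficient there strictly between $s'$ and $s$.

**Lemma 4.** *If projectors $Q$ and $Q'$ act to the left and right of such a cut, then*

$$
\|QQ'\psi\|\le\|Q\psi\|\,\|Q'\psi\|/s+\sqrt\chi\,s' .
$$

*Proof.* Let $\Pi$ project onto the left Schmidt vectors with coefficients at least $s$. The Schmidt decomposition gives $\|Q\psi\|\ge s\|Q\Pi\|_2$ and $\|(1-\Pi)\psi\|\le\sqrt\chi s'$. Since $\Pi$ commutes with $Q'$, we have $\|QQ'\psi\|\le\|Q\Pi\|\,\|Q'\psi\|+\|(1-\Pi)\psi\|$. ∎

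**Lemma 5.** *Let $(s',s)$-gapped cuts divide $I$ into blocks $B_1,\dots,B_m$. Let $V\subseteq\mathcal H_I$ have leakage at most $\ell\le s$. Suppose a pattern satisfies $S_J\supseteq V|_J$ for all $J$, and $\ell(S_{B_k})\le\mu$ for all $k$. Then*

$$
\ell(W(S))\le n\mu+n^3\big(\ell^3/s^2+2\sqrt\chi\,s'\big).
$$

*Proof.* Let $P_{u,v}$ project onto $V|_{B_u\cup\dots\cup B_v}$, with $P_{u,u-1}=1$. These projectors decrease as $v$ grows. So $D_{u,k}=P_{u,k-1}-P_{u,k}$ is a projector on blocks $u,\dots,k$, and $\|D_{u,k}\psi\|\le\ell$. Using $1=P_{u,m}+\sum_{k\ge u}D_{u,k}$ three times gives

$$
1=P_{1,m}+\sum_kD_{1,k}P_{k+1,m}+\sum_{k<l}D_{1,k}D_{k+1,l}P_{l+1,m}+\sum_{k<l<h}D_{1,k}D_{k+1,l}D_{l+1,h}. \tag{7}
$$

Let $R_k$ project onto $S_{B_k}$, and put $R=\prod_kR_k$. Then $\|(1-R)\psi\|\le n\mu$. Each $R_k$ commutes with each $P_{u,v}$, because either they act on disjoint qubits or $P_{u,v}\le R_k$.

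Apply (7) to $R\psi$. The term indexed by $k<l$ is fixed by the five projectors

$$
P_{1,k-1},\quad R_k,\quad P_{k+1,l-1},\quad R_l,\quad P_{l+1,m}.
$$

It therefore lies in $W(S)\otimes\mathcal H_{I^c}$. The same reasoning applies to the terms with fewer indices.

In the last sum, commute $R$ to the left and drop it. Apply Lemma 4 at the cut after $B_k$, and then at the cut after $B_l$. Each term has norm at most

$$
\big(\ell^2/s+\sqrt\chi s'\big)\ell/s+\sqrt\chi s'\le\ell^3/s^2+2\sqrt\chi s' .
$$

There are at most $n^3$ such terms. ∎

### Proof of Theorem 4

Take $K$ from Lemma 3 with $r=2\chi^8$, and define

$$
t_0=\frac{\epsilon}{5\chi n^3K},\qquad t_j=t_{j-1}^{10}\quad(j=1,\dots,\chi).
$$

At each cut, the largest Schmidt coefficient is at least $\chi^{-1/2}\ge t_0$. There are at most $\chi-1$ other nonzero coefficients, so one of the $\chi$ windows $(t_j,t_{j-1})$ is empty. Fix such a $j$ and call it the *level* of the cut.

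Call an interval *$j$-good* if all its interior cuts have level at least $j$. Subintervals inherit this property. The $(\chi+1)$-good intervals are the single sites, and the whole chain is 1-good. Levels are used only in the analysis.

The algorithm runs rounds $j=\chi,\dots,1$. Each round produces a pair $(\sigma_I,V_I)$ for every interval $I$. There are at most $\chi n^2$ calls to Lemma 3. Give each failure probability $\delta/(\chi n^2)$ and assume that all succeed. We prove that after round $j$,

$$
\|\sigma_I-\rho_I\|_1\le t_{j-1}^8\quad\text{and}\quad\ell(V_I)^2\le t_{j-1}^8\qquad\text{for every $j$-good }I. \tag{8}
$$

*Step 1: summarize the previous round.* We construct a pattern $S^*$ of width $\chi^8$ on the chain such that

$$
\ell(S^*_B)\le t_j\qquad\text{for every $(j+1)$-good }B. \tag{9}
$$

For $j=\chi$, take $S^*_J=\mathbb C^2$ on single sites and $S^*_J=0$ otherwise.

For $j<\chi$, use the outputs of round $j+1$. Call $I$ *consistent* if

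$$
\operatorname{tr}\big[(1-P_{V_I|_J})\sigma_J\big]\le2t_j^8\qquad\text{for every subinterval }J\subseteq I .
$$

The algorithm can check this condition. By (8) for round $j+1$, every $(j+1)$-good interval is consistent.

Partition the chain from left to right into pieces $I_1,I_2,\dots$, each the longest consistent interval starting at the first uncovered site. Let $V^*=\bigotimes_iV_{I_i}$. Set $S^*_J=V^*|_J$ if $J$ meets at most two pieces, and $S^*_J=0$ otherwise. This is a pattern of width $\chi^8$.

Let $B$ be $(j+1)$-good. A piece that starts inside $B$ extends at least to the end of $B$, so $B$ meets at most two pieces. Each intersection $J=B\cap I_i$ is $(j+1)$-good, so $\|\sigma_J-\rho_J\|_1\le t_j^8$. Consistency of $I_i$ then gives $\ell(V_{I_i}|_J)^2\le3t_j^8$. Hence $\ell(S^*_B)\le2\sqrt3\,t_j^4\le t_j$, proving (9).

*Step 2: sweep.* For each starting site $a$, take $b=a,\dots,n$ in turn. Let $V=V_{[a,b-1]}\otimes\mathbb C^2$, using the output of the current round, or $V=\mathbb C^2$ if $b=a$. Apply Lemma 3 on $[a,b]$ with $\theta=t_j$ and the pattern

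$$
S_J=V|_J+S^*_J ,
$$

whose width is at most $2\chi^4+\chi^8\le r$. Call the result $(\sigma_{[a,b]},V_{[a,b]})$.

Suppose $[a,b]$ is $j$-good, and put $s=t_{j-1}$. By induction on $b$, $\ell(V)\le s^4$. The cuts of level exactly $j$ are $(s^{10},s)$-gapped, and they divide $[a,b]$ into $(j+1)$-good blocks. Lemma 5 and (9) give

$$
\ell(W(S))+\theta\le\big[n+n^3(1+2\sqrt\chi)+1\big]s^{10}\le5\chi n^3s^{10}\le s^8/K .
$$

Lemma 3 now yields (8), completing both inductions.

*Output and cost.* After round 1, $\sigma_{[1,n]}$ is within $t_0^8$ of $|\psi\rangle\langle\psi|$. Repeat the truncation of Lemma 3 on it, keeping at most $\chi$ eigenvectors at each $c<n$ and one at $c=n$. These numbers bound the ranks of $\rho_{[1,c]}$, so (6) still holds. The result is an MPS of bond dimension at most $\chi$ with infidelity at most $(n+1)t_0^8\le\epsilon$.

The finest precision used is $t_\chi=t_0^{10^\chi}$, and $K=n^{\mathrm{poly}(\chi)}$. This gives the stated cost. The ordering requirement is inherited from Theorem 3.

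Finally, the laboratory state enters only through expectations of observables of norm at most one. If these are sampled to accuracy $\theta/2$, the analysis is unchanged for every $\varrho$ with $\|\varrho-|\psi\rangle\langle\psi|\|_1\le t_\chi/2$. ∎
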